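\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{center}
{\Large\bf False Detection Probabilities of EWMA and MA Charts\\[3pt] from the Time of the Maximum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} We give a short, elementary proof of the Wu--Siegmund approximation for the false detection probability (FDP) of EWMA and MA charts. Splitting an alarm according to the time of the chart's maximum reduces the problem to the probability that a normal random walk stays below a line. No change of measure, local limit theorem, double sum or overshoot distribution is needed. One argument covers both charts, in one dimension and in growing dimension. Our two conditions on the monitoring horizon are shown to be necessary.

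\medskip
\noindent{\bf Keywords:} EWMA and MA charts; False detection probability; High dimension; Random walk.\\
\noindent{\bf Subject Classifications:} 62L10; 60G70

\section{Introduction}

Suppose that an $N$-dimensional normal data stream has mean zero except during $L$ consecutive periods, when a transient signal is present. Two classical ways to monitor it are the EWMA chart (Roberts (1959), Lowry et al. (1992)) and the MA chart (Lai (1974)). The control limit is set through the {\em false detection probability} (FDP), the chance that the stationary chart raises an alarm within $L$ periods when there is no signal. The main result of Wu and Siegmund (2022) is an approximation for this probability. It is their Theorem 1 for one channel, and their Theorems 5 and 6 for a growing number of channels.

Three methods are commonly used for such results. Wu and Siegmund follow Siegmund and Yakir (2000) and Siegmund et al. (2010). They change the measure, separate a local from a global term by a local limit argument, and quote the expected ratio of a maximum to a sum of likelihood ratios. The double sum method of Pickands (1969) estimates excursions over blocks and pairs of blocks; see D\k{e}bicki et al. (2026) for a streamlined account. The third method, closest to ours, conditions on the first or last exceedance; see Siegmund (1988), Hsing et al. (1996) and Albin and Choi (2010). In that line of work, Kuriki et al. (2010) obtained the multivariate formula for fixed $N$, with $\beta b^2$ and $\beta L$ (defined below) tending to positive constants. There one has to follow the excess over the limit, integrate it out, and evaluate the integral by renewal theory.

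In this note we condition on the time of the {\em maximum}. Neighbouring values are then compared with the maximum itself, so the excess drops out. The past and the future each contribute the probability that a random walk stays below a line, and the product is the required constant. The decomposition itself is known. Chernozhukov et al. (2015) use it, together with monotonicity in the level, to bound the density of a Gaussian maximum. Dieker and Yakir (2014, Proposition 4) apply it to the limiting process to represent Pickands' constants; see also Kabluchko and Wang (2012, Lemma 5.16). Our point is that, applied directly to the chart, it proves the whole approximation, and that a growing dimension costs only a Markov inequality. The split into near and distant lags and the thinning of a fine grid are standard devices from the second and third methods.

Section 2 defines the charts and states the results, and Section 3 contains the proof. Its only non-routine input is the Sparre Andersen identity, which is rederived in a few lines in the Appendix. The Appendix also shows that the conditions on $L$ cannot be weakened.

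\section{EWMA and MA Monitoring Charts}

\subsection{Definitions}

Let $X_t$, $t\in\mathbb Z$, be independent standard normal vectors in $\mathbb R^N$. A known covariance matrix is reduced to this case by whitening. We standardize both charts and run them in the stationary state.

\medskip
\noindent{\bf (1) EWMA chart:} For a weight $0<\beta<1$, let $Z_t=\sqrt{\beta(2-\beta)}\sum_{j\ge0}(1-\beta)^jX_{t-j}$.

\medskip
\noindent{\bf (2) MA chart:} For a window $w$, let $Z_t=(X_{t-w+1}+\dots+X_t)/\sqrt w$ and put $\beta=1/w$. A limit $h$ for the average corresponds to the limit $b=h\sqrt w$ for $Z_t$.

\medskip
The coordinates of $Z_t$ are independent stationary normal sequences with variance one. Their correlations are $r_k=(1-\beta)^{|k|}$ and $r_k=(1-\beta|k|)^+$, respectively, so in both cases
\begin{equation}\label{r}
(1-\beta|k|)^+\le r_k\le e^{-\beta|k|}.
\end{equation}
The FDPs of the one-sided chart (for $N=1$) and of the multivariate chart are
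\[
\alpha_+=P\Big(\max_{1\le t\le L}Z_t>b\Big),\qquad \alpha=P\Big(\max_{1\le t\le L}\|Z_t\|>b\Big).
\]

\subsection{Approximations for FDP}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Define the function $\upsilon$ of Siegmund (1985), and the approximation $\lambda$, by
\[
\upsilon(x)=\frac2{x^2}\exp\Big(-2\sum_{k\ge1}\frac{\Phi(-x\sqrt k/2)}k\Big),\qquad
\lambda=2L\beta\,\frac{(b^2/2)^{N/2}}{\Gamma(N/2)}\,e^{-b^2/2}\,\upsilon(b\sqrt{2\beta}).
\]
All of $N,L,b,\beta$ may vary along a sequence, and $\sim$ means that the ratio tends to one.

\begin{theorem}
For either chart, let $\beta\to0$ and $N/b^2\to0$, and let the horizon satisfy
\begin{equation}\label{L}
L\beta b^2\to\infty,\qquad \lambda\to0 .
\end{equation}
(i) For $N=1$, we have $\alpha_+\sim\lambda/2=L\beta b\,\phi(b)\,\upsilon(b\sqrt{2\beta})$.\\
(ii) For $N$ fixed or growing, we have $\alpha\sim\lambda$.
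\end{theorem}

Part (i) is Theorem 1 of Wu and Siegmund (2022). For the MA chart it reads $\alpha_+\sim(Lh/\sqrt w)\phi(h\sqrt w)\upsilon(\sqrt2h)$. Part (ii) is their Theorems 5 and 6. We do not need their assumptions that $\beta b^2$ converges, that $N\to\infty$, or that $\beta b^2/N\to0$. Their further replacement of $\upsilon(x)$ by $e^{-0.5826x}$ is the usual numerical approximation of $\upsilon$ for small $x$ (Siegmund (1985)).

The first condition in \eqref{L} follows from the assumptions of their Theorem 1, namely $\beta L\to\infty$ for EWMA and $L\to\infty$ with $h$ fixed for MA. Otherwise they leave \eqref{L} implicit. The next result, which is not used in proving Theorem 1, shows that nothing is lost by stating it.

\begin{theorem}
For either chart, let $\beta\to0$ and $N/b^2\to0$.\\
(i) If $L\beta b^2$ is bounded, then $\liminf\alpha/\lambda>1$.\\
(ii) If $\lambda\to\lambda_0\in(0,\infty)$, then $\alpha\to1-e^{-\lambda_0}$.\\
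Consequently $\alpha\sim\lambda$ only if \eqref{L} holds. For $N=1$ the same statements hold with $\alpha_+$ and $\lambda/2$ in place of $\alpha$ and $\lambda$.
\end{theorem}

\section{Proof of Theorem 1}

\subsection{An exact formula for FDP}

Let $(W_k)_{k\ge1}$ and $(W_{-k})_{k\ge1}$ be independent random walks with $N(0,1)$ steps. For $x>0$ put
\[
q_n(x)=P(W_k<kx\text{ for }1\le k\le n),\qquad q_0(x)=1,\qquad q(x)=\lim_{n\to\infty}q_n(x).
\]
The identity of Sparre Andersen (1954), proved in Section 5.1, states that
\begin{equation}\label{SA}
(1-s)\sum_{n\ge0}q_n(x)s^n=A(s):=\exp\Big(-\sum_{k\ge1}\frac{s^k}k\Phi(-x\sqrt k)\Big),\qquad 0\le s<1.
\end{equation}
Letting $s\uparrow1$ gives $q(x)=A(1)$, that is, $q(x)^2=2x^2\upsilon(2x)$. In particular $q$ is positive and continuous on $(0,\infty]$, where we set $q_n(\infty)=q(\infty)=1$.

Let $p=P(\|Z_0\|>b)$. Let $R$ be independent of the chart, with the law of $\|Z_0\|$ given $\|Z_0\|>b$. The density $f(z)=2^{1-N/2}z^{N-1}e^{-z^2/2}/\Gamma(N/2)$ of $\|Z_0\|$ satisfies
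\[
-\big(z^{j-1}f(z)\big)'=z^jf(z)\big(1-(N+j-2)/z^2\big).
\]
Since $N/b^2\to0$, this gives $\int_b^\infty z^jf(z)\,dz\sim b^{j-1}f(b)$ for $j=0,2$. Also $\lambda=L\beta bf(b)\upsilon(b\sqrt{2\beta})$. Hence
\begin{equation}\label{p}
E(R/b)^2\to1,\qquad \lambda\sim Lp\,q(\mu)^2,\qquad\text{where }\mu=b\sqrt{\beta/2}.
\end{equation}
As $R\ge b$, it follows that $R/b\to1$ in probability.

For $k\neq0$ write $Z_k=r_kZ_0+\sigma_k\xi_k$, where $\sigma_k^2=1-r_k^2$. Each $\xi_k$ is standard normal. The sequence $(\xi_k)$ is independent of $Z_0$, and its law is invariant under orthogonal maps of $\mathbb R^N$. Given $\|Z_0\|>b$, we may therefore take $Z_0=Re_1$, with $e_1$ the first unit vector. Let $\eta_k$ be the first coordinate of $\xi_k$. The events that the norm of $Z_k$, or its first coordinate, reaches $R$ are then
\begin{align}
B_k&=\{\|r_kRe_1+\sigma_k\xi_k\|\ge R\}=\Big\{\frac{2r_k\eta_k}{\sigma_kR}+\frac{\|\xi_k\|^2}{R^2}\ge1\Big\},\label{B}\\
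C_k&=\{r_kR+\sigma_k\eta_k\ge R\}=\Big\{\frac{(1+r_k)\eta_k}{\sigma_kR}\ge1\Big\}\subset B_k.\label{C}
\end{align}
Almost surely the maximum of $\|Z_1\|,\dots,\|Z_L\|$ occurs at a single time $t$. Shift that time to zero and put $I_t=\{1-t,\dots,L-t\}\setminus\{0\}$. We obtain
\begin{equation}\label{id}
\alpha=p\sum_{t=1}^LP(\text{no }B_k,\ k\in I_t)\ \le\ \bar\alpha:=p\sum_{t=1}^LP(\text{no }C_k,\ k\in I_t).
\end{equation}
For $N=1$, the same decomposition of $\max Z_t$ gives $\bar\alpha=2\alpha_+$. Thus a lower bound for $\alpha$ and an upper bound for $\bar\alpha$ serve for both parts of the theorem. By passing to subsequences we may assume that $\mu\to\mu_0\in[0,\infty]$.

\subsection{The main case $\mu_0>0$}

Here we use nothing about the correlations except \eqref{r}. Note that $1/\beta=O(b^2)$, and that $Lp\to0$ by \eqref{p}. For any fixed $K$, formula \eqref{id} gives
\begin{equation}\label{sand}
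P(\text{no }B_k,\ 0<|k|\le K)-2\sum_{K<k<L}P(B_k)\le\frac\alpha{Lp}\le\frac{\bar\alpha}{Lp}\le P(\text{no }C_k,\ 0<|k|\le K)+\frac{2K}L .
\end{equation}

\noindent{\bf Near lags.} For fixed $k$ we have $r_k=1-\beta|k|+O(\beta^2)$. So for fixed $j,k\ne0$,
\[
\sigma_kb\sim2\mu\sqrt{|k|},\qquad
\mathrm{Cov}(\eta_j,\eta_k)=\frac{r_{j-k}-r_jr_k}{\sigma_j\sigma_k}\to\frac{|j|+|k|-|j-k|}{2\sqrt{|jk|}}=\frac{\mathrm{Cov}(W_j,W_k)}{\sqrt{|jk|}}.
\]
Moreover $E(\|\xi_k\|^2/R^2)\le N/b^2\to0$. The variables compared with $1$ in \eqref{B} and \eqref{C} therefore converge jointly in law to $W_k/(\mu_0|k|)$. Hence the first and the last probability in \eqref{sand} both tend to $q_K(\mu_0)^2$.

\medskip
\noindent{\bf Distant lags.} The inequality defining $B_k$ is $2r_k\eta_k/\sigma_k+\|\xi_k\|^2/R\ge R$, and it remains true when $R$ is lowered to $b$. We use this in two ways.

First, $Ee^{\|\xi_k\|^2/4}=2^{N/2}$ and $\sigma_k^2\ge\min(1,\beta k)/2$. So eventually, for all $k\ge1$,
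\begin{align*}
P(B_k)&\le P(\eta_k\ge\sigma_kb/4)+P(\|\xi_k\|^2\ge b^2/2)\\
&\le e^{-\sigma_k^2b^2/32}+2^{N/2}e^{-b^2/8}\le e^{-\mu^2k/32}+2e^{-b^2/64}.
\end{align*}
Second, translating a standard normal vector by a distance $d$ changes any probability by at most $2\Phi(d/2)-1\le d/2$. For $k>b^2/\beta$ we have $1/2\le\sigma_k\le1$, and so
\[
P(B_k)\le P\big(\|\xi_k+(r_kb/\sigma_k)e_1\|\ge b\big)\le p+be^{-\beta k}.
\]
Use the first bound for $k\le b^2/\beta$ and the second beyond. This yields
\[
\sum_{K<k<L}P(B_k)\le\sum_{k>K}e^{-\mu^2k/32}+Lp+O(b^4e^{-b^2/64})=\sum_{k>K}e^{-\mu^2k/32}+o(1).
\]

If $\mu_0<\infty$, then $L\to\infty$ by \eqref{L}. If $\mu_0=\infty$, we replace the last bound in \eqref{sand} by the trivial bound $1$. Now pass to the limit in \eqref{sand} and then let $K\to\infty$. Both $\alpha/(Lp)$ and $\bar\alpha/(Lp)$ tend to $q(\mu_0)^2$. By \eqref{p}, this proves the theorem when $\mu_0>0$.

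\subsection{The boundary case $\mu_0=0$}

It remains to treat $\beta b^2\to0$. Now $q(\mu)\to0$, and we need two more consequences of \eqref{SA}.

\begin{lemma}
(i) The ratio $q(x)/x$ is nonincreasing and has a finite positive limit $c$ as $x\downarrow0$.\\
(ii) $\sum_{n\ge0}(q_n(x)-q(x))\le q(x)/(2x^2)$.
\end{lemma}

\noindent{\bf Proof.} (i) The terms of $(\log q)'(x)=\sum_{k\ge1}k^{-1/2}\phi(x\sqrt k)$ decrease in $k$. Comparison with integrals puts the sum between $2\Phi(-x)/x\ge1/x-1$ and $1/x$. So the derivative of $\log(q(x)/x)$ lies in $[-1,0]$.

(ii) By \eqref{SA}, the sum equals
\[
\lim_{s\uparrow1}\frac{A(s)-A(1)}{1-s}=q(x)\sum_{k\ge1}\Phi(-x\sqrt k)\le q(x)\int_0^\infty\Phi(-x\sqrt u)\,du=\frac{q(x)}{2x^2}.\qquad\qed
\]

\noindent{\bf Lower bound.} Fix $\varepsilon>0$ and inspect the chart only at multiples of $d=\lceil\varepsilon^2/\mu^2\rceil$. The sequence $(Z_{dt})$ satisfies \eqref{r} with $\beta'=d\beta\sim2\varepsilon^2/b^2\to0$. Its other parameters are $\mu'=\mu\sqrt d\to\varepsilon$ and $L'=\lfloor L/d\rfloor\sim L\mu^2/\varepsilon^2\to\infty$. By \eqref{p} and Lemma 1(i), $L'p\sim\lambda/(c\varepsilon)^2\to0$. Section 3.2 applies to this sequence and gives
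\[
\alpha\ge(1+o(1))L'p\,q(\varepsilon)^2\sim\lambda\,\big(q(\varepsilon)/(c\varepsilon)\big)^2.
\]
Letting $\varepsilon\downarrow0$ shows that $\liminf\alpha/\lambda\ge1$.

\medskip
\noindent{\bf Upper bound.} Suppose first that $L\le1/\beta$. Given $R=z\ge b$, the $t$th event in the definition of $\bar\alpha$ is $D=\{r_kz+\sigma_k\eta_k<z\text{ for }k\in I_t\}$. We claim that
\begin{equation}\label{cmp}
\Phi(\sqrt b)\,P(D)\le q_{t-1}(x)\,q_{L-t}(x),\qquad\text{where }x=(z+\sqrt b)\sqrt{\beta/(2-\beta)}.
\end{equation}

(1) For the EWMA chart, put $y_0=z$ and $y_k=r_kz+\sigma_k\eta_k$. For $k\ge1$ we have $y_k-y_{k-1}=\sigma_1X_{k,1}-\beta y_{k-1}$, where $X_{k,1}$ is the first coordinate of $X_k$. On $D$, for $1\le k\le L-t$,
\[
\sigma_1(X_{1,1}+\dots+X_{k,1})=y_k-z+\beta(y_0+\dots+y_{k-1})<k\beta z\le\sigma_1kx.
\]
So the conditions at positive lags hold with probability at most $q_{L-t}(x)$. The sequence $(\eta_{-k})_{k\ge1}$ is an independent copy of $(\eta_k)_{k\ge1}$, because $r_k$ is even and $r_{j+k}=r_jr_k$ for $j,k\ge1$. This gives \eqref{cmp}.

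(2) For the MA chart, let $V_k$ be the first coordinate of $Z_k$. Since $L\le w$, the increments $V_k-V_{k-1}$, $1-t<k\le L-t$, involve disjoint observations. They are therefore independent $N(0,2\beta)$ variables. The event $D\cap\{V_0>-\sqrt b\}$ has probability $\Phi(\sqrt b)P(D)$, and on it
\[
V_k-V_0=\sigma_k\eta_k-\beta|k|V_0<\beta|k|(z+\sqrt b)\le\sqrt{2\beta}\,|k|x,\qquad k\in I_t .
\]
This gives \eqref{cmp} again.

The factors $q_{t-1}$ and $q_{L-t}$ are oppositely ordered in $t$, and $x\ge\mu$. By Chebyshev's sum inequality and Lemma 1,
\[
\sum_{t=1}^Lq_{t-1}(x)q_{L-t}(x)\le\frac1L\Big(\sum_{n=0}^{L-1}q_n(x)\Big)^2\le Lq(\mu)^2\Big(\frac x\mu\Big)^2\Big(1+\frac1{2L\mu^2}\Big)^2 .
\]
Here $x/\mu=(1+o(1))z/b$ uniformly in $z\ge b$. Averaging over $z=R$ and using \eqref{p}, we find
\[
\bar\alpha\le(1+o(1))\,Lp\,q(\mu)^2\Big(1+\frac1{L\beta b^2}\Big)^2,\qquad\text{uniformly in }L\le1/\beta .
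\]
By \eqref{L}, this is the required bound. A longer horizon can be cut into intervals whose lengths $\ell$ lie between $1/(3\beta)$ and $1/\beta$, so that $\ell\beta b^2\ge b^2/3\to\infty$. Adding their alarm probabilities bounds $\alpha$, and $2\alpha_+$ when $N=1$, by $(1+o(1))\lambda$. Theorem 1 is proved. \qed

\section{Conclusion}

The approximation can be read as $\alpha\sim L\cdot p\cdot q(\mu)^2$. There are $L$ possible times for the maximum, and the chart exceeds the limit at a given time with probability $p$. It then stays lower on each side with probability about $q(\mu)$. To first order the dimension enters only through $p$. We have not considered the CUSUM and GLRT approximations or the power calculations of Wu and Siegmund (2022).

\section{Appendix}

\subsection{Proof of identity \eqref{SA}}

We use the cyclic shift argument of Spitzer (1956). The function $q_n$ is the distribution function of $\max_{k\le n}W_k/k$, and we split according to the maximizing index $k$. The variable $W_k/k$ has density $\sqrt k\,\phi(x\sqrt k)$. Given $W_k=kx$, the first $k$ steps are exchangeable. Almost surely exactly one of their $k$ cyclic shifts keeps $W_j-jx$ negative for $0<j<k$, namely the one starting at the maximum of $W_j-jx$. Independently, the walk stays below the line at times $k+1,\dots,n$ with probability $q_{n-k}(x)$. Hence
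\[
q_n'(x)=\sum_{k=1}^n\frac{\phi(x\sqrt k)}{\sqrt k}\,q_{n-k}(x),\qquad\text{so}\qquad
\frac{\partial}{\partial x}\log\sum_{n\ge0}q_n(x)s^n=\sum_{k\ge1}s^k\frac{\phi(x\sqrt k)}{\sqrt k}.
\]
Integrating from $x$ to $\infty$, where every $q_n$ equals $1$, gives \eqref{SA}. \qed

\subsection{Proof of Theorem 2}

Write $\alpha(L)$ to show the horizon, and $q=q(\mu)$. Note that \eqref{p} did not use \eqref{L}, and that $p\le2^{N/2}e^{-b^2/4}\to0$. For the one-sided chart, replace $p$ by $p/2$ below.

(i) Here $\mu$ and $Lq^2$ are bounded, $q$ is bounded away from $1$, and $q$ has the same order as $\mu$. For $L\ge2$, take $J=\lceil p^{-1/2}/(L\mu^2)\rceil\to\infty$ intervals of $L$ points each, with consecutive intervals sharing an endpoint. An exceedance at a shared point is an alarm in both intervals, so
\[
\alpha(J(L-1)+1)\le J\alpha(L)-(J-1)p.
\]
The horizon on the left, multiplied by $\mu^2$, has order $p^{-1/2}$, so Theorem 1 applies to it. Dividing by $Jp$ gives $\alpha(L)/p\ge Lq^2+(1-q^2)+o(1)$, which also holds trivially for $L=1$. Since $\lambda\sim Lpq^2$, the claim follows.

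(ii) Put $J=\lceil b\rceil$ and $g=\lceil b^2/\beta\rceil$. As $L\sim\lambda_0/(pq^2)$ and $q\le c\mu$, we have $Jg=o(L)$. Cut the horizon into $J$ blocks of length $\lfloor L/J\rfloor-g$, each followed by a gap of length $g$ or $g+1$. By Theorem 1, a block contains an alarm with probability $(1+o(1))\lambda_0/J$, and a gap with probability $o(1/J)$.

For the MA chart the blocks are independent. The EWMA chart is Markov. Given the last value $y$ of one block, the probability of an alarm in the next block is $e^{-b^2}$-Lipschitz in $y$, by the translation bound of Section 3.2. Its mean absolute deviation is thus at most $\sqrt{2N}e^{-b^2}=o(1/J)$. For both charts, therefore,
\[
1-\alpha=\big(1-(1+o(1))\lambda_0/J\big)^J+o(1)\to e^{-\lambda_0}.
\]

Finally, if \eqref{L} fails, then along a subsequence either (i) applies, or (ii) applies, or $\lambda\to\infty$. In none of these cases does $\alpha/\lambda$ tend to $1$. \qed

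\section*{References}
\begin{description}
\item[{\rm Albin, J. M. P. and Choi, H. (2010)}] A new proof of an old result by Pickands. {\em Electronic Communications in Probability} {\bf 15}: 339--345.
\item[{\rm Chernozhukov, V., Chetverikov, D., and Kato, K. (2015)}] Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\em Probability Theory and Related Fields} {\bf 162}: 47--70.
\item[{\rm D\k{e}bicki, K., Hashorva, E., and Rolski, T. (2026)}] Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.
\item[{\rm Dieker, A. B. and Yakir, B. (2014)}] On asymptotic constants in the theory of extremes for Gaussian processes. {\em Bernoulli} {\bf 20(3)}: 1600--1619.
\item[{\rm Hsing, T., H\"usler, J., and Reiss, R.-D. (1996)}] The extremes of a triangular array of normal random variables. {\em Annals of Applied Probability} {\bf 6(2)}: 671--686.
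\item[{\rm Kabluchko, Z. and Wang, Y. (2012)}] Limiting distribution for the maximal standardized increment of a random walk. arXiv:1211.3301.
\item[{\rm Kuriki, S., Harushima, Y., Fujisawa, H., and Kurata, N. (2010)}] Approximate tail probabilities of the maximum of a chi-square field on multi-dimensional lattice points and their applications to detection of loci interactions. arXiv:1012.4921.
\item[{\rm Lai, T. L. (1974)}] Control charts based on weighted sums. {\em Annals of Statistics} {\bf 2}: 134--147.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992)}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34(1)}: 46--53.
\item[{\rm Pickands, J., III (1969)}] Upcrossing probabilities for stationary Gaussian processes. {\em Transactions of the American Mathematical Society} {\bf 145}: 51--73.
\item[{\rm Roberts, S. W. (1959)}] Control chart tests based on geometric moving averages. {\em Technometrics} {\bf 1}: 239--250.
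\item[{\rm Siegmund, D. (1985)}] {\em Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
\item[{\rm Siegmund, D. (1988)}] Approximate tail probabilities for the maxima of some random fields. {\em Annals of Probability} {\bf 16(2)}: 487--501.
\item[{\rm Siegmund, D. and Yakir, B. (2000)}] Tail probabilities for the null distribution of scanning statistics. {\em Bernoulli} {\bf 6(2)}: 191--213.
\item[{\rm Siegmund, D., Yakir, B., and Zhang, N. (2010)}] Tail approximations for maxima of random fields by likelihood ratio transformations. {\em Sequential Analysis} {\bf 29}: 245--262.
\item[{\rm Sparre Andersen, E. (1954)}] On the fluctuations of sums of random variables II. {\em Mathematica Scandinavica} {\bf 2}: 195--223.
\item[{\rm Spitzer, F. (1956)}] A combinatorial lemma and its application to probability theory. {\em Transactions of the American Mathematical Society} {\bf 82}: 323--339.
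\item[{\rm Wu, Y. and Siegmund, D. (2022)}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\end{description}

\end{document}
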